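# Fast Equilibrium for SGD with Non-degenerate Critical Points: A Short Proof by Mirror Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of (Wang & Wang, 2022) on the spherical SDE model of scaling invariant SGD. The theorem says that, for a Morse loss and isotropic noise, the distribution of the parameter quickly approaches the Gibbs measure conditioned on the initial basin, and stays close to it for an exponentially long time. The original proof combines semiclassical spectral theory, heat kernel bounds and Freidlin–Wentzell estimates. Ours uses Gronwall's inequality to hold trajectories near a minimum, and one supermartingale to make two mirrored trajectories meet there. It needs no additional hypothesis. It also lowers the waiting time from $O(\lambda_e^{-1})$ to $O(\lambda_e^{-1/2}\log\lambda_e^{-1})$, where $\lambda_e$ is the intrinsic learning rate, and we show that this order is optimal.

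## 1. Introduction

### 1.1. Background and motivation

Normalization layers make the loss of a neural network invariant under rescaling of its parameter. For such networks, the fast equilibrium conjecture of (Li et al., 2020) predicts that the distribution of outputs under stochastic gradient descent (SGD) settles in time $O(1/\lambda_e)$. Here $\lambda_e$ is the product of the learning rate and the weight decay. Global mixing in a non-convex landscape is exponentially slower than this.

Wang & Wang (2022) explained the discrepancy for a diffusion model on the unit sphere. They divide its evolution into three stages: descent into a well, diffusion inside the well, and tunneling between wells. Their central result, Theorem 4.6, states that the second stage produces a **temporary equilibrium** by time $O(1/\lambda_e)$, and that this equilibrium lasts until time $e^{c/\sqrt{\lambda_e}}$. Versions of the conjecture with non-isolated minima were proved in (Li et al., 2022; 2024).

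### 1.2. Existing mathematical tools and our goal

The proof in (Wang & Wang, 2022) is the only one we know of the theorem as stated. It has five ingredients:

- a perturbative estimate for the descent;
- the semiclassical theory of low lying eigenvalues and eigenfunctions (Simon, 1983; Kolokoltsov, 2000);
- a heat kernel bound for a Schrödinger operator;
- an exit time estimate based on large deviations (Freidlin & Wentzell, 2012);
- an approximate spectral decomposition in a weighted $L^2$ space.

Closely related statements have been proved in Euclidean space. Barrera & Jara (2020) establish cutoff at a time logarithmic in the noise for a $C^2$ coercive drift, by comparison with a linearized Gaussian process. They also discuss the local version when there are several attractors. Landim et al. (2023) obtain local ergodicity in a well through an auxiliary diffusion with a modified drift. Cheng et al. (2023) derive conditional mixing of time-averaged laws from local functional inequalities. For discrete-time chains, including SGD, Jonasson (2026) finds sharp mixing times by combining confinement, a variance bound, tracking of the mean and a final coupling.

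Our goal is a direct proof from basic stochastic calculus. It uses no spectral theory, large deviation principle, Gaussian approximation, functional inequality or modified process.

### 1.3. Our contributions

(1) We prove the full theorem by comparing the trajectory $X$ with a second trajectory $Y$, which starts from the conditioned Gibbs measure. There are three steps.

- Both trajectories enter a small cap around the minimum and stay there. One Gronwall estimate gives both facts (Corollary B.4).
- We drive $Y$ by the mirror image of the noise of $X$. In the cap, one application of Itô's formula shows that they meet quickly (Lemma C.2).
- On the basin, the law of $Y$ never exceeds its initial law, because the global Gibbs measure is invariant. This identifies the equilibrium.

We use no lemma from (Wang & Wang, 2022), and we prove the facts about the gradient flow that we need.

(2) The same argument gives the waiting time $O(\lambda_e^{-1/2}\log\lambda_e^{-1})$. Question 6.2 of (Wang & Wang, 2022) asks whether $O(\lambda_e^{-1/2})$ is enough. Proposition 3.2 shows that it is not, as the Euclidean results of (Barrera & Jara, 2020) would suggest.

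The individual tools are classical. Mirror coupling is due to Lindvall & Rogers (1986), and on manifolds to Kendall (1986) and Cranston (1991). Applying a concave function to the distance is the method of (Chen & Li, 1989; Eberle, 2016). Spherical couplings in ambient coordinates appear in (Pascu & Popescu, 2015). Confinement by a union bound over time blocks is used, for example, in (Tzen et al., 2018). Dominating a conditioned measure by the invariant one is routine in metastability. Our contribution is the way these tools combine into a short proof.

### 1.4. Limitations

We keep the model and both assumptions of (Wang & Wang, 2022). The results therefore concern the SDE rather than discrete SGD, and do not cover overparametrized networks. Constants may depend on the loss and the dimension. We do not revisit the tunneling stage.

## 2. Preliminaries

### 2.1. The spherical model

Let $d\ge2$, let $\mathbf m$ be the uniform probability measure on $\mathbb S^{d-1}$, and write $\Pi_w=I-ww^\top$. All distances are Euclidean distances in $\mathbb R^d$. The loss satisfies $\mathcal L(aw)=\mathcal L(w)$ for $a>0$. Hence, on the sphere, $\nabla\mathcal L$ is tangent and equals the spherical gradient $\overline\nabla\mathcal L$.

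**Assumption 2.1.** *(Standard noise) For some $\sigma>0$, the noise covariance at each $w\in\mathbb S^{d-1}$ is $\sigma^2\Pi_w$.*

**Assumption 2.2.** *(Morse loss function) On $\mathbb S^{d-1}$, the loss is $C^2$ and has an invertible Hessian at each critical point.*

Put
$$\zeta=\frac{\sqrt{2\lambda_e}}{\sigma},\qquad \beta=\frac{\zeta\sigma^2}{2}=\sigma\sqrt{\frac{\lambda_e}{2}},\qquad\text{so that}\quad\zeta\beta=\lambda_e .$$
The model of (Wang & Wang, 2022, Definition 3.2) is the diffusion $\overline W_t$ on $\mathbb S^{d-1}$ with generator $\zeta(\beta\overline\Delta-\overline\nabla\mathcal L\cdot\overline\nabla)$. In Stroock's representation of spherical Brownian motion (Hsu, 2002, §3.3), it solves the Itô equation
$$\mathrm d\overline W_t=-\zeta\big(\nabla\mathcal L(\overline W_t)+(d-1)\beta\,\overline W_t\big)\mathrm dt+\zeta\sigma\,\Pi_{\overline W_t}\mathrm dB_t,\tag{1}$$
where $B$ is a Brownian motion in $\mathbb R^d$. We write $\mathcal P_w(\overline W_t)$ and $\mathcal P_{\nu}(\overline W_t)$ for its law when it starts from a point $w$ or a distribution $\nu$. We use $\mathrm{dist}_{\rm TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

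### 2.2. Standard facts

We use Itô's formula, Lévy's characterization of Brownian motion, and existence and uniqueness for SDEs with locally Lipschitz coefficients. We need two further facts.

**(F1)** The Gibbs probability measure $\mathrm d\mu\propto e^{-\mathcal L/\beta}\mathrm d\mathbf m$ is invariant for (1). Indeed, the generator sends a smooth $f$ to $\zeta\beta e^{\mathcal L/\beta}\,\overline\nabla\cdot(e^{-\mathcal L/\beta}\overline\nabla f)$, whose $\mu$-integral is zero. This is the usual criterion for invariance (Ethier & Kurtz, 1986, Theorem 4.9.17).

**(F2)** If $N$ is a real continuous local martingale with $N_0=0$ and $\langle N\rangle_h\le v$, then $\mathbb P(\sup_{u\le h}|N_u|\ge a)\le2e^{-a^2/(2v)}$ for $a>0$. This is the exponential martingale inequality (Revuz & Yor, 1999, Chapter IV, §3).

## 3. Fast equilibrium

### 3.1. Attracting basins

Let $\phi_T$ be the flow of $\dot w=-\nabla\mathcal L(w)$ on the sphere. By Assumption 2.2 there are finitely many critical points. Let $z_1,\dots,z_m$ be the local minima. Their **attracting basins** and **local Gibbs measures** are
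$$U_i=\{w:\phi_T(w)\to z_i\text{ as }T\to\infty\},\qquad \mu_i(A)=\frac{\mu(A\cap U_i)}{\mu(U_i)}.$$

### 3.2. Main theorem

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\epsilon>0$. There are constants $C_{\rm dif},c_{\rm dif},\lambda_{\rm dif}>0$ and a set $\Lambda_\epsilon\subset\bigcup_iU_i$ with $\mathbf m(\Lambda_\epsilon)>1-\epsilon$ such that, whenever $\lambda_e<\lambda_{\rm dif}$ and*
$$\frac{C_{\rm dif}\log(1/\lambda_e)}{\sqrt{\lambda_e}}\le t\le e^{c_{\rm dif}/\sqrt{\lambda_e}},\tag{2}$$
*the following hold.*

*(i) If $w\in\Lambda_\epsilon\cap U_k$, then $\mathrm{dist}_{\rm TV}\big(\mathcal P_w(\overline W_t),\mu_k\big)\le\epsilon$.*

*(ii) For every probability measure $\nu_0$ on $\mathbb S^{d-1}$,*
$$\mathrm{dist}_{\rm TV}\Big(\mathcal P_{\nu_0}(\overline W_t),\sum_{i=1}^m\nu_0(U_i)\mu_i\Big)\le\epsilon+\nu_0(\Lambda_\epsilon^c).$$

Theorem 4.6 of (Wang & Wang, 2022) is the same statement with $C_{\rm dif}/\lambda_e$ as the left endpoint in (2). It follows from Theorem 3.1, because $\log(1/\lambda_e)\le\lambda_e^{-1/2}$.

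The next result shows that the new endpoint has the right order. It is not used in the proof of the theorem.

**Proposition 3.2.** *Under the same assumptions, there is $c_*>0$ such that, for any distinct $w,w'\in\mathbb S^{d-1}$,*
$$\mathrm{dist}_{\rm TV}\big(\mathcal P_w(\overline W_t),\mathcal P_{w'}(\overline W_t)\big)\to1\qquad(\lambda_e\to0)$$
*uniformly for $0\le t\le c_*\lambda_e^{-1/2}\log(1/\lambda_e)$.*

A set of positive volume in $\bigcup_iU_i$ contains two points of the same basin. So, for $\epsilon<1/2$ and small $\lambda_e$, the triangle inequality rules out conclusion (i) at these times.

## 4. Discussion

The main point of the proof is inequality (8). It says that, for two mirrored trajectories at distance $r$ near a minimum, $\sqrt r+\beta$ decays on average at a rate independent of $\beta$ until they meet. Convexity of the loss supplies the decay of $\sqrt r$, and the noise supplies the decay of the extra term $\beta$. Since $\sqrt r+\beta$ cannot fall below $\beta$, the trajectories are likely to meet within rescaled time $O(\log\beta^{-1})$.

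Isotropy is what allows the noise to be reflected, and non-degeneracy gives the convexity. The argument therefore does not settle Conjecture 6.3 of (Wang & Wang, 2022), which drops both assumptions.

## References

Barrera, G. and Jara, M. Thermalisation for small random perturbations of dynamical systems. *Ann. Appl. Probab.*, 30(3):1164–1208, 2020.

Chen, M.-F. and Li, S.-F. Coupling methods for multidimensional diffusion processes. *Ann. Probab.*, 17:151–177, 1989.

Cheng, X., Wang, B., Zhang, J., and Zhu, Y. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506, 2023.

Cranston, M. Gradient estimates on manifolds using coupling. *J. Funct. Anal.*, 99:110–124, 1991.

Eberle, A. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*, 166:851–886, 2016.

Ethier, S. N. and Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

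Freidlin, M. I. and Wentzell, A. D. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

Hsu, E. P. *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.

Jonasson, J. The mixing time of mean-field Gibbs–Ornstein–Uhlenbeck processes. arXiv:2610.08103, 2026.

Kendall, W. S. Nonnegative Ricci curvature and the Brownian coupling property. *Stochastics*, 19:111–129, 1986.

Kolokoltsov, V. N. *Semiclassical Analysis for Diffusions and Stochastic Processes*. Springer, 2000.

Landim, C., Lee, J., and Seo, I. Metastability and time scales for parabolic equations with drift 1: the first time scale. arXiv:2309.05546, 2023.

Li, Z., Lyu, K., and Arora, S. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. In *NeurIPS*, 2020.

Li, Z., Wang, T., and Yu, D. Fast mixing of stochastic gradient descent with normalization and weight decay. In *NeurIPS*, 2022.

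Li, Z., Wang, Y., and Wang, Z. Fast equilibrium of SGD in generic situations. In *ICLR*, 2024.

Lindvall, T. and Rogers, L. C. G. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14:860–872, 1986.

Pascu, M. N. and Popescu, I. Couplings of Brownian motions of deterministic distance in model spaces of constant curvature. arXiv:1507.05202, 2015.

Revuz, D. and Yor, M. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

Simon, B. Semiclassical analysis of low lying eigenvalues. I. *Ann. Inst. H. Poincaré Sect. A*, 38(3):295–308, 1983.

Tzen, B., Liang, T., and Raginsky, M. Local optimality and generalization guarantees for the Langevin algorithm via empirical metastability. In *COLT*, 2018.

Wang, Y. and Wang, Z. Three-stage evolution and fast equilibrium for SGD with non-degerate critical points. In *ICML*, PMLR 162:23092–23113, 2022.

## A. Linear time change and notation

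Set $T=\zeta t$ and $X_T=\overline W_{T/\zeta}$. With a rescaled Brownian motion, (1) becomes
$$\mathrm dX_T=b(X_T)\,\mathrm dT+\sqrt{2\beta}\,\Pi_{X_T}\mathrm dB_T,\qquad b(x)=-\nabla\mathcal L(x)-(d-1)\beta x.\tag{3}$$
Let $M>0$ be a Lipschitz constant for $\nabla\mathcal L$ on the sphere. The letters $C,c$ denote positive constants that do not depend on $\beta$ or $T$ and may change between statements.

## B. Proof of descent and non-escape

### B.1. Study of the gradient flow

Let $z$ be a critical point and let $H$ be the Euclidean Hessian of $\mathcal L$ at $z$. The gradient vanishes along the ray through $z$, so $Hz=0$. On $z^\perp$, the matrix $H$ is the spherical Hessian, which is invertible. As $x,y\in\mathbb S^{d-1}$ tend to $z$, the chord $v=x-y$ satisfies
$$\nabla\mathcal L(x)-\nabla\mathcal L(y)=Hv+o(|v|),\qquad\langle v,z\rangle=o(|v|).\tag{4}$$
The first relation holds because $\mathcal L$ is $C^2$, and the second because $v\perp x+y$.

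**Lemma B.1.** *For each $k$ there are $\delta\in(0,\frac14]$ and $\kappa\in(0,\frac12]$ such that the cap $D=\{w\in\mathbb S^{d-1}:|w-z_k|\le2\delta\}$ has the following properties.*

*(i) $\langle x-y,\nabla\mathcal L(x)-\nabla\mathcal L(y)\rangle\ge2\kappa|x-y|^2$ for all $x,y\in D$.*

*(ii) $U_k$ is open and contains $D$, and $\phi_T\to z_k$ uniformly on compact subsets of $U_k$.*

*(iii) $\mu_k(D^c)\le Ce^{-c/\beta}$.*

*Proof.* (i) This follows from (4), since $H$ is positive definite on $z_k^\perp$.

(ii) Taking $y=z_k$ in (i) gives $|\phi_T(x)-z_k|\le e^{-2\kappa T}|x-z_k|$ for $x\in D$. So $D\subset U_k$, and $U_k$ is the increasing union of the open sets $\phi_T^{-1}(\operatorname{int}D)$. A compact subset of $U_k$ lies in one of these sets, which gives uniform convergence.

(iii) The loss strictly decreases along non-constant orbits. By compactness, $\mathcal L\ge\mathcal L(z_k)+2c$ on $\partial D$ for some $c>0$. An orbit starting in $U_k\setminus D$ must cross $\partial D$, so the same bound holds on $U_k\setminus D$. The set $V=\{w\in U_k:\mathcal L(w)<\mathcal L(z_k)+c\}$ is open and non-empty, and
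$$\mu_k(D^c)\le\frac{\mu(U_k\setminus D)}{\mu(V)}\le\frac{e^{-c/\beta}}{\mathbf m(V)}.\qquad\square$$

The next fact is usually deduced from the stable manifold theorem. We include the classical cone argument for completeness.

**Lemma B.2.** $\mathbf m(\bigcup_iU_i)=1$.

*Proof.* The limit set of a gradient orbit is connected and consists of critical points, so every orbit converges. Let $z$ be a critical point that is not a local minimum. Then $H$ has an eigenvector $\xi\perp z$ with a negative eigenvalue. Let $F$ be the Borel set of points whose forward orbits stay in a small closed cap around $z$ and converge to $z$.

For distinct $x,y\in F$, put $v_T=\phi_T(x)-\phi_T(y)$. If the cap is small enough, (4) shows that $v_0$ is not parallel to $z$ and that
$$\frac{\mathrm d}{\mathrm dT}\langle v_T,Hv_T\rangle=-2|Hv_T|^2+o(|v_T|^2)\le0.$$
Since $v_T\to0$, we get $\langle v_0,Hv_0\rangle\ge0$. Hence $v_0\notin\operatorname{span}(z,\xi)$.

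In the chart given by projection onto $z^\perp$, the set $F$ thus meets each line parallel to $\xi$ at most once. By Fubini's theorem it is null. The maps $\phi_{-j}$ are Lipschitz, so the set $\bigcup_{j\in\mathbb N}\phi_{-j}(F)$ of all points attracted to $z$ is null too. □

### B.2. Perturbative estimate

**Lemma B.3.** *Let $X$ solve (3), and let $s\ge0$, $h>0$ and $a\ge2d\beta h$. Then*
$$\mathbb P\Big(\sup_{0\le u\le h}|X_{s+u}-\phi_u(X_s)|>ae^{Mh}\Big)\le2d\exp\Big(-\frac{a^2}{16d\beta h}\Big).$$

*Proof.* Each coordinate of $N_u=\sqrt{2\beta}\int_s^{s+u}\Pi_X\,\mathrm dB$ has quadratic variation at most $2\beta h$ on $[0,h]$. Apply (F2) to each coordinate with threshold $a/(2\sqrt d)$. Outside an event of the stated probability, $\sup_{u\le h}|N_u|\le a/2$.

The term $(d-1)\beta X$ in the drift contributes at most $a/2$ over this interval. Hence $g(u)=|X_{s+u}-\phi_u(X_s)|$ satisfies $g(u)\le a+M\int_0^ug$. Gronwall's inequality gives $g\le ae^{Mh}$. □

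From now on, fix $k$ and take $D,\delta,\kappa$ from Lemma B.1.

**Corollary B.4.** *Let $K$ be compact with $D\subset K\subset U_k$. There are $T_0\ge1$ and $c>0$ such that, for all sufficiently small $\beta$, every solution $X$ of (3) and every $T\ge T_0$,*
$$\mathbb P\big(X_0\in K,\text{ and }X_s\notin D\text{ for some }s\in[T_0,T]\big)\le2dTe^{-c/\beta}.$$

*Proof.* By Lemma B.1(ii), choose $T_0\ge1$ with $|\phi_u(w)-z_k|\le\delta$ for all $w\in K$ and $u\ge T_0$. Apply Lemma B.3 with $h=2T_0$, $a=\delta e^{-Mh}$ and $s=jT_0$, for each integer $0\le j<\lfloor T/T_0\rfloor$. Outside an event of probability at most $2dTe^{-c/\beta}$, all these $j$ satisfy
$$|X_{jT_0+u}-\phi_u(X_{jT_0})|\le\delta\qquad(0\le u\le2T_0).$$
In that case, $X_{jT_0}\in K$ implies that $X$ lies in $D$ throughout $[(j+1)T_0,(j+2)T_0]$. In particular it implies $X_{(j+1)T_0}\in K$. Induction on $j$ covers $[T_0,T]$. □

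## C. Proof of the diffusion stage

Theorem 3.1 will follow from a quantitative estimate in one basin.

**Theorem C.1.** *Let $K\subset U_k$ be compact. There are $C,c,T_0>0$ such that, for all sufficiently small $\beta$, all $w\in K$ and all $T\ge T_0$,*
$$\mathrm{dist}_{\rm TV}\big(\mathcal P_w(X_T),\mu_k\big)\le C\big(\beta^{-1}e^{-\kappa T}+Te^{-c/\beta}\big).\tag{5}$$

### C.1. Mirror coupling

Let $X$ solve (3), and let $Y_0\in\mathbb S^{d-1}$ be a second, possibly random, initial point. As long as $X\ne Y$, put
$$r=|X-Y|,\qquad n=\frac{X-Y}{r},\qquad R=I-2nn^\top,$$
and let $Y$ evolve by
$$\mathrm dY=b(Y)\,\mathrm dT+\sqrt{2\beta}\,\Pi_YR\,\mathrm dB.$$
The coefficients are locally Lipschitz off the diagonal, so this defines $Y$ until it meets $X$. From then on, set $Y=X$ and $R=I$. The matrix $R$ is orthogonal, so $\int R\,\mathrm dB$ is a Brownian motion by Lévy's characterization. Thus $Y$ is also a solution of (3).

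**Lemma C.2.** *For $\beta\le1$ and $0\le T_0\le T$,*
$$\mathbb P\big(X_T\ne Y_T,\text{ and }X_s,Y_s\in D\text{ for all }s\in[T_0,T]\big)\le3\beta^{-1}e^{-\kappa(T-T_0)}.$$

*Proof.* We compute before the meeting time. Since $|X|=|Y|=1$, we have $\langle n,X\rangle=r/2$. Hence $RX=Y$, and so $\Pi_YR=R\Pi_X$. The noise in $\mathrm d(X-Y)$ is therefore
$$\sqrt{2\beta}\,(I-R)\Pi_X\,\mathrm dB=n\,\mathrm dN,\qquad\text{where }\mathrm dN=\sqrt{8\beta}\,\langle\Pi_Xn,\mathrm dB\rangle.\tag{6}$$
This noise is parallel to $X-Y$, and the Hessian of the Euclidean norm vanishes in that direction. So Itô's formula for $r$ has no second order term. Using $|\Pi_Xn|^2=1-r^2/4$, we obtain
$$\mathrm dr=\langle n,b(X)-b(Y)\rangle\,\mathrm dT+\mathrm dN,\qquad\mathrm d\langle N\rangle=8\beta\Big(1-\frac{r^2}4\Big)\mathrm dT.\tag{7}$$

Suppose both points are in $D$. Then the drift of $r$ is at most $-2\kappa r$, by Lemma B.1(i). Also $r\le4\delta\le1$, so $\mathrm d\langle N\rangle\ge6\beta\,\mathrm dT$. By Itô's formula, the drift of $\sqrt r$ is at most
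$$-\kappa\sqrt r-\tfrac34\beta r^{-3/2}\le-\kappa(\sqrt r+\beta).\tag{8}$$

Let $\theta_j=\inf\{s\ge T_0:r_s\le1/j\text{ or }(X_s,Y_s)\notin D\times D\}$. By (8), the process
$$e^{\kappa(s-T_0)}\big(\sqrt{r_s}+\beta\big),\qquad T_0\le s\le T,$$
stopped at $\theta_j$, is a bounded positive supermartingale. Its initial value is at most $\sqrt2+1<3$. Therefore
$$\beta e^{\kappa(T-T_0)}\,\mathbb P(\theta_j\ge T)\le3.$$
On the event in the lemma, $r$ is continuous and positive on $[T_0,T]$, so $\theta_j\ge T$ for all large $j$. Letting $j\to\infty$ proves the claim. □

### C.2. Convergence towards local equilibria

*Proof of Theorem C.1.* Enlarge $K$ so that it contains $D$, and take $T_0$ from Corollary B.4. Run the mirror coupling from $X_0=w$ and $Y_0\sim\mu_k$.

The initial law of $Y$ is bounded above by $\mu/\mu(U_k)$. This measure is invariant by (F1), so it also bounds the law of $Y_T$. Consequently, for every Borel set $A$,
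$$\mathbb P(Y_T\in A\cap U_k)\le\mu_k(A).\tag{9}$$

Let $G$ be the event that both trajectories stay in $D$ during $[T_0,T]$. Lemma B.1(iii) and Corollary B.4, applied to $X$ and to $Y$, give
$$\mathbb P(G^c)\le\mu_k(D^c)+4dTe^{-c/\beta}\le CTe^{-c/\beta}.$$
On $G$ we have $Y_T\in U_k$. By (9) and Lemma C.2,
$$\begin{aligned}\mathbb P(X_T\in A)&\le\mathbb P(Y_T\in A\cap U_k)+\mathbb P(G\cap\{X_T\ne Y_T\})+\mathbb P(G^c)\\&\le\mu_k(A)+3\beta^{-1}e^{-\kappa(T-T_0)}+CTe^{-c/\beta}.\end{aligned}$$
Applying this to both $A$ and $A^c$ proves (5). □

### C.3. Proof of Theorem 3.1

*Part (i).* By Lemma B.2 and inner regularity of $\mathbf m$, there are compact sets $K_i\subset U_i$ whose union $\Lambda_\epsilon$ has volume greater than $1-\epsilon$. There are finitely many basins, so (5) holds on all the $K_i$ with common constants $C,c,\kappa,T_0$.

Set $C_{\rm dif}=\sigma/\kappa$ and $c_{\rm dif}=c/\sigma$. If $t$ satisfies (2) and $\lambda_e$ is small, then $T=\zeta t$ satisfies
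$$T\ge\kappa^{-1}\log(1/\lambda_e)\ge T_0,\qquad T\le\zeta e^{c/\beta}.$$
The right side of (5) is then at most $C(\lambda_e/\beta+\zeta)=2C\zeta$. This is at most $\epsilon$ once $\lambda_e$ is small enough.

*Part (ii).* For a Borel set $A$, the difference between the two measures of $A$ is
$$\int\Big(\mathcal P_w(\overline W_t)(A)-\sum_{i=1}^m\mathbf 1_{U_i}(w)\,\mu_i(A)\Big)\,\mathrm d\nu_0(w).$$
The integrand has absolute value at most $\epsilon$ on $\Lambda_\epsilon$, by part (i), and at most $1$ elsewhere. □

## D. Proof of Proposition 3.2

Let $\ell=|w-w'|$ and $h=\frac1{5M}\log\frac1\beta$, so that $e^{-Mh}=\beta^{1/5}$. Gronwall's inequality for the reversed flow gives
$$|\phi_T(w)-\phi_T(w')|\ge\ell\beta^{1/5}\qquad(0\le T\le h).$$
Apply Lemma B.3 with $s=0$ and $a=\ell\beta^{2/5}/3$. Its hypothesis holds for small $\beta$, and $a^2/(\beta h)\to\infty$. So, with probability tending to $1$, the solutions from $w$ and $w'$ stay within $\ell\beta^{1/5}/3$ of their respective orbits throughout $[0,h]$.

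At each time $T\le h$, the two laws thus concentrate on disjoint balls, with an error that tends to zero uniformly in $T$. Finally, $h\sim\frac1{10M}\log(1/\lambda_e)$. With $c_*=\sigma/(20M)$ and $\lambda_e$ small, every $t$ in the proposition satisfies $\zeta t\le h$. □
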